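\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\LN}{\mathrm{LN}}
\newcommand{\Attn}{\mathrm{Attn}}
\newcommand{\Ret}{\mathrm{Ret}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Surjectivity without Normalization:\\ Which attention layers can produce any output?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Does a network need normalization in order to reach every output? Jiang and Haghtalab showed that Pre-LayerNorm blocks are surjective, because their residual branch is bounded, and that one full-width head of causal linear attention is almost always surjective. We strengthen both theorems. A residual block remains surjective, for almost all output weights, when we add any continuous odd branch definable from arithmetic and exponentials, however fast it grows. For almost all weights, causal multi-head softmax attention with a residual connection and no normalization reaches every output sequence of every length. For multi-head linear attention whose value dimensions add up to the model dimension, we find the exact threshold. Under any causal mask, or with no mask, the layer is almost always surjective if and only if each head has key dimension at least the minimum of its value dimension and its window length.
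\end{abstract}

\section{Introduction}
Generative models are often given continuous inputs, such as soft prompts, image features and sensor readings. An adversary who controls these inputs can produce anything in the range of the model. \citet{JH} therefore proposed to ask whether an architecture is \emph{almost always surjective}, meaning that for almost all weights, almost every output has a pre-image. Their two main theorems give a positive answer for Pre-LayerNorm blocks $x\mapsto x+f(\LN(x))$, which are surjective for all weights, and for single-head causal Retention with $d\times d$ key, query and value matrices. They also show that the answer is negative for softmax attention on its own.

Both positive results rest on special structure. Pre-LayerNorm makes the branch bounded, so that Brouwer's fixed point theorem applies. A single Retention head reduces to maps of the form $x\mapsto Mx+(x^\top Nx)x$, whose nonlinear term is parallel to $x$. The first property is lost without normalization, and the second is lost with two heads. This leads to our question: \emph{which blocks remain surjective when the branch is unbounded and attention is split among many narrow heads?}

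\paragraph{Technical Results and Toolkit.}
We first remove boundedness from the Pre-LayerNorm theorem. Theorem~\ref{thm:res} shows that $x\mapsto x+W\varphi(x)+f(x)$ is surjective for almost every $W$. Here $\varphi$ is any continuous odd map that is tame in the sense of Section~\ref{sec:tools}, and $f$ is any continuous sublinear map. Theorem~\ref{thm:soft} shows that $a\mapsto a+\Attn(a)+f(a)$ is surjective for almost all weights of causal multi-head softmax attention, with one exceptional set serving all lengths and all outputs. Setting the new branch to zero gives back the two Pre-LayerNorm theorems of \citet{JH}, for vectors and for sequences.

We then classify multi-head Retention. Let head $h$ have key dimension $r_h$ and value dimension $p_h$, with $\sum_hp_h=d$, and let $w_h$ be the largest number of tokens that it reads at once. Theorem~\ref{thm:ret} states that the layer, causal or bidirectional, is almost always surjective exactly when
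\[
r_h\ge\min\{p_h,w_h\}\qquad\text{for every head }h.
\]
The earlier theorem is the case of one head with $r_1=p_1=d$ and the standard causal mask.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
\toprule
Architecture&\citet{JH}&This paper\\
\midrule
Residual block&yes, for a bounded branch&yes, also with odd tame branches of any growth\\
Residual causal softmax attention&yes, with Pre-LayerNorm&yes, without normalization\\
Residual causal Retention&yes, with Pre-LayerNorm&yes, without normalization\\
Causal Retention&yes, for one full-width head&if and only if $r_h\ge\min\{p_h,w_h\}$ for all $h$\\
Bidirectional Retention&not treated&the same criterion\\
Retention with a forget gate&not treated&no\\
\bottomrule
\end{tabular}
\caption{Is the block almost always surjective? The criterion assumes $\sum_hp_h=d$.}
\end{table}

We add two tools to degree theory. The first is the dimension theory of tame sets. It shows that the graph of a branch escapes to infinity in too few directions for a generic $W$ to cancel the residual connection. The second is complex conjugation. For a polynomial layer, the parity of the number of real pre-images is the same for almost all weights and targets. We can therefore compute it near one convenient choice of weights, and we never need the layer to be proper at other weights.

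\paragraph{Broader Implications on Safety.}
One might hope to restrict the range of a Transformer by removing the normalization in front of attention, since that normalization drives the earlier proof. Our results rule this out for causal models at the level of embeddings. Sections~\ref{sec:app} and~\ref{sec:disc} give the consequences for deep networks and their limits.

\subsection{Related works.}
\paragraph{Surjectivity and Invertibility.}
The closest work is \citet{JH}. We take from it the problem, the use of odd proper maps, the token-by-token induction, and the idea of obtaining properness by counting dimensions, which they carry out for one cubic family. A version of the bounded-branch theorem also appears in \citet{HFRP}. Residual blocks with a contractive branch are invertible \citep{Behrmann}, but dot-product attention is not Lipschitz \citep{Kim}, so that criterion does not apply to it. \citet{Nikolaou} prove generic injectivity of language models on discrete prompts. \citet{Froese} and \citet{Myrisiotis} determine the complexity of deciding whether a given ReLU network is surjective. We know of no earlier surjectivity theorem for unnormalized multi-head attention with generic weights.

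\paragraph{Algebraic and Tame Geometry.}
It is classical that a real polynomial map with an odd generic number of complex pre-images has dense image; see \citet[Corollary~23]{Campbell}. We apply this fact to weights and inputs jointly, and the new step is to establish the parity for attention. \citet{Henry} use algebraic geometry to study a different map attached to linear attention, the one from weights to functions. Tameness of neural networks has been used in learning theory, for instance by \citet{Kratsios}.

\section{Notation and Preliminaries}
We write $a=(a_1,\dots,a_n)\in(\R^d)^n$ for a sequence, $a_{<i}$ for its first $i-1$ elements, and $[n]=\{1,\dots,n\}$. Norms are Euclidean, $e_k$ is a standard basis vector, and \emph{null} means of Lebesgue measure zero. A map $g$ is \emph{odd} if $g(-x)=-g(x)$. It is \emph{proper} if $\|g(x)\|\to\infty$ as $\|x\|\to\infty$, and \emph{sublinear} if $\|g(x)\|=o(\|x\|)$ in the same limit. A map of sequences is \emph{causal} if $g(a)_i$ depends only on $a_1,\dots,a_i$, in which case we also apply it to prefixes.

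\begin{definition}[\citealp{JH}]
A map is \emph{almost surjective} if the complement of its image is null. A family $g_\theta$ is \emph{almost always surjective} if $g_\theta$ is almost surjective for almost every $\theta$.
\end{definition}
Our families are jointly continuous, so the set of pairs $(\theta,g_\theta(x))$ is $\sigma$-compact and hence measurable. This justifies each use of Fubini's theorem below. In particular, the definition says that $g_\theta(x)=y$ is solvable for almost every pair $(\theta,y)$.

\subsection{Neural Networks}
A \emph{Pre-LayerNorm block} is a map $x\mapsto x+f(\LN(x))$ with $f$ continuous, where $\LN$ acts on each token separately. We take $\LN$ with the usual $\varepsilon>0$ in its denominator,\footnote{This convention is needed. With $\varepsilon=0$, unit gain and zero bias, the centered part of $x+\LN(x)$ always has norm greater than $\sqrt d$, so the block is not surjective.} so that $f\circ\LN$ is continuous and bounded.

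An attention layer has $H$ heads with key dimensions $r_h\ge1$ and value dimensions $p_h\ge1$. Its parameter $\theta$ consists of matrices $K_h,Q_h\in\R^{r_h\times d}$, $V_h\in\R^{p_h\times d}$ and $O_h\in\R^{d\times p_h}$. We write $K,Q,V$ for the vertical stacks of the first three, and $O=[O_1\cdots O_H]$.

\begin{definition}
A \emph{mask} is a fixed family of matrices $D^h\in\R^{n\times n}$, $h\in[H]$, with nonnegative entries and positive diagonal. Let $J_{h,i}=\{j:D^h_{ij}>0\}$. The \emph{window length} of head $h$ is $w_h=\max_i|J_{h,i}|$. The mask is \emph{causal} if $J_{h,i}\subset[i]$ for all $h,i$, and \emph{bidirectional} if all entries equal $1$.
\end{definition}
Causal masks include the standard one, exponential decay with a separate rate for each head, and sliding windows.

\begin{definition}
\emph{Multi-head softmax attention} \citep{Vaswani} and \emph{multi-head Retention} \citep{Sun} are
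\begin{align*}
\Attn(a)_i&=\sum_hO_h\sum_jP^h_{ij}(a)V_ha_j,\qquad
P^h_{ij}(a)=\frac{D^h_{ij}\exp\ip{K_ha_j}{Q_ha_i}}{\sum_lD^h_{il}\exp\ip{K_ha_l}{Q_ha_i}},\\
\Ret(a)_i&=\sum_hO_h\sum_jD^h_{ij}\ip{K_ha_j}{Q_ha_i}V_ha_j.
\end{align*}
\end{definition}
As in \citet{JH}, Retention here has no feature map, positional rotation, output gate or head normalization. When $\sum_hp_h=d$, the matrix $O$ is almost always invertible, so fixing it to the identity, as they do, does not change whether $\Ret$ is almost always surjective.

\subsection{Topology and Geometry}\label{sec:tools}
We use the Brouwer degree $\deg(g,\Omega,0)$ of a continuous map with no zero on the boundary of a ball $\Omega$ \citep[Chapter~1]{Deimling}. It is invariant under homotopies with no zero on $\partial\Omega$, and it vanishes if $g$ has no zero in $\Omega$. If $g$ is $C^1$ and $0$ is a regular value, it counts the zeros in $\Omega$ with signs $\pm1$.

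\begin{theorem}[Borsuk; {\citealp[Theorem~4.1]{Deimling}}]\label{thm:borsuk}
Let $\Omega\subset\R^N$ be an open ball centered at $0$. If $g:\overline\Omega\to\R^N$ is continuous, odd and nonzero on $\partial\Omega$, then $\deg(g,\Omega,0)$ is odd.
\end{theorem}

\begin{lemma}\label{lem:odd}
Let $g,f:\R^N\to\R^N$ be continuous, with $g$ odd and proper and $\|f(x)\|=o(\|g(x)\|)$ as $\|x\|\to\infty$. Then $g+f$ is surjective. If $g+f$ is $C^1$, each of its regular values has a finite, odd number of pre-images.
\end{lemma}
\begin{proof}
Given $y$, choose an open ball $\Omega$ centered at $0$ such that $\|f(x)-y\|<\|g(x)\|$ for all $x\notin\Omega$. For $t\in[0,1]$, all zeros of $g+t(f-y)$ lie in $\Omega$. Hence $\deg(g+f-y,\Omega,0)=\deg(g,\Omega,0)$, which is odd.
\end{proof}

A set is \emph{tame} if it is definable, with real parameters, in the real exponential field. That is, it is obtained from polynomial inequalities in the variables $x_k$ and $e^{x_k}$ by finitely many Boolean operations and projections. A map is tame if its graph is. Polynomials, quotients, square roots, ReLU and softmax are tame, and so are compositions, images and closures of tame objects. This structure is o-minimal \citep{Wilkie}, so tame sets have a dimension, which agrees with the usual one on manifolds.

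\begin{theorem}[{\citealp[Chapter~4, \S1]{Dries}}]\label{thm:tame}
Let $X\subset\R^N$ be a nonempty tame set and $g$ a tame map on $X$.
\begin{enumerate}
\item[(a)] If $\dim X<N$, then $X$ is null.
\item[(b)] $\dim g(X)\le\dim X$. If all fibers of $g$ have dimension at most $k$, then $\dim X\le\dim g(X)+k$.
\item[(c)] $\dim(\overline X\setminus X)<\dim X$.
\end{enumerate}
\end{theorem}

\begin{theorem}[{\citealp[Proposition~7.16]{Harris}}]\label{thm:fiber}
Let $\Phi:\C^M\to\C^M$ be a polynomial map such that no nonzero polynomial vanishes on its image. There are an integer $\kappa\ge1$ and a nonzero polynomial $\Delta$ such that every point at which $\Delta\ne0$ has exactly $\kappa$ pre-images.
\end{theorem}

Finally, we need to carry almost surjectivity across layers and across tokens. The next lemma is proved in Appendix~\ref{app:proofs}.
\begin{lemma}\label{lem:chain}
Let $g:(\R^d)^n\to(\R^d)^n$ be locally Lipschitz.
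\begin{enumerate}
\item[(a)] If $g$ and $g'$ are almost surjective, so is $g\circ g'$.
\item[(b)] Suppose that $g$ is causal and that, for each $i$ and almost every $(a_{<i},y)$, some $x\in\R^d$ satisfies $g(a_{<i},x)_i=y$. Then $g$ is almost surjective.
\end{enumerate}
\end{lemma}

\section{Surjectivity of Unnormalized and Multi-Head Blocks}
\subsection{Beyond Pre-LayerNorm}
Our first theorem places no restriction on the growth of the branch $\varphi$.

\begin{theorem}\label{thm:res}
Let $\varphi:\R^d\to\R^m$ be continuous, odd and tame. There is a closed null set $Z_\varphi\subset\R^{d\times m}$ such that
\[
x\mapsto x+W\varphi(x)+f(x)
\]
is surjective for every $W\notin Z_\varphi$ and every continuous $f:\R^d\to\R^d$ with $\|f(x)\|=o(\|x\|+\|\varphi(x)\|)$ as $\|x\|\to\infty$.
\end{theorem}
\begin{proof}
Put $\psi(x)=(x,\varphi(x))\in\R^{d+m}$ and define
\[
X=\left\{\left(\frac{\psi(x)}{\|\psi(x)\|},\frac1{\|x\|}\right):x\ne0\right\},\qquad
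\Lambda=\{\xi\in\R^{d+m}:(\xi,0)\in\overline X\}.
\]
Thus $\Lambda$ is the compact set of limit directions of the graph of $\varphi$ at infinity. The set $X$ is tame of dimension at most $d$, and $\Lambda\times\{0\}\subset\overline X\setminus X$. Theorem~\ref{thm:tame}(c) gives $\dim\Lambda\le d-1$. Let
\[
Z_\varphi=\{W:u+Wv=0\text{ for some }(u,v)\in\Lambda\}.
\]
This set is closed because $\Lambda$ is compact. For a fixed unit vector $(u,v)$, the equation $u+Wv=0$ has no solution if $v=0$. Otherwise its solutions form an affine space of dimension $dm-d$. By Theorem~\ref{thm:tame}(b), $\dim Z_\varphi\le(d-1)+(dm-d)<dm$, so $Z_\varphi$ is null.

Fix $W\notin Z_\varphi$ and let $g(x)=x+W\varphi(x)$. There is $c>0$ with $\|g(x)\|\ge c\|\psi(x)\|$ for all large $\|x\|$. Otherwise some limit $(u,v)\in\Lambda$ of the vectors $\psi(x)/\|\psi(x)\|$ would satisfy $u+Wv=0$. So $g$ is odd and proper, $\|f\|=o(\|g\|)$, and Lemma~\ref{lem:odd} applies.
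\end{proof}

\begin{remark}
If $\varphi=0$ then $Z_\varphi$ is empty, and bounded $f$ gives the Pre-LayerNorm theorem. In general the exceptional set is unavoidable, as $d=m=1$, $\varphi(x)=x$, $W=-1$ shows. Oddness cannot be dropped either, since $x+W\,\mathrm{ReLU}(x)\le0$ on $\R$ for every $W<-1$.
\end{remark}

The theorem extends to causal sequence models in which all tokens share the matrix $W$.
\begin{corollary}\label{cor:seq}
Let $\varphi:(\R^d)^n\to(\R^m)^n$ and $f:(\R^d)^n\to(\R^d)^n$ be causal and locally Lipschitz. Suppose that $\varphi$ is tame, that $\varphi(a)_i$ is odd in $a_i$ for each fixed $a_{<i}$, and that $f$ is sublinear. Then $g(a)_i=a_i+W\varphi(a)_i+f(a)_i$ is almost surjective for almost every $W$.
\end{corollary}
\begin{proof}
For each $i$ and each prefix, Theorem~\ref{thm:res} shows that $x\mapsto g(a_{<i},x)_i$ is surjective for almost every $W$. By Fubini's theorem, the hypothesis of Lemma~\ref{lem:chain}(b) holds for almost every $W$.
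\end{proof}

Taking $W=O$, we see that $a\mapsto a+\Ret(a)$ is almost always surjective for every causal mask and all head dimensions. The corollary also covers residual DeltaNet layers \citep{Schlag} with a constant step size $\beta$. Each head of such a layer outputs $S_iQa_i$, where $S_0=0$,
\[
S_i=S_{i-1}+\beta(Va_i-S_{i-1}k_i)k_i^\top,\qquad k_i=Ka_i/\sqrt{\|Ka_i\|^2+\varepsilon}.
\]
The state $S_i$ is even in $a_i$, so the output is odd in $a_i$.

\subsection{Softmax Attention}
Softmax attention is not odd in the current token alone, so Corollary~\ref{cor:seq} does not apply. It is odd in the whole sequence, and this leads to a stronger conclusion, with no exceptional outputs.

\begin{theorem}\label{thm:soft}
Fix $d$, $H$ and the head dimensions. There is a closed null set $Z$ of parameters, containing none with $O=0$, such that the following holds for every $\theta\notin Z$. For every length $n$, every causal mask and every continuous sublinear $f:(\R^d)^n\to(\R^d)^n$, the map
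\[
a\mapsto a+\Attn(a)+f(a)
\]
is surjective.
\end{theorem}
The map $f$ need not be causal, so the case $O=0$ contains the Pre-LayerNorm theorem for sequences.
\begin{proof}
Let $Z$ be the set of $\theta$ for which some unit vector $u\in\R^d$ and some $\lambda\in[0,1]^H$ satisfy
\begin{equation}\label{eq:bad}
u+\sum_h\lambda_hO_hV_hu=0,\qquad \lambda_h(1-\lambda_h)\ip{K_hu}{Q_hu}=0\quad\text{for all }h.
\end{equation}
It is closed by compactness, and it contains no parameter with $O=0$.

We first show that $Z$ is null. Let $N$ be the number of parameters. The solutions $(u,\lambda,\theta)$ of \eqref{eq:bad} are covered by finitely many tame sets, one for each $A\subset[H]$. In the set for $A$ we require the first equation, $\ip{K_hu}{Q_hu}=0$ for $h\in A$, and $\lambda_h\in\{0,1\}$ for $h\notin A$. The pairs $(u,\lambda)$ then range over a set of dimension at most $d-1+|A|$. Fix such a pair. For each $h\in A$ we have one nontrivial polynomial equation in $(K_h,Q_h)$. For each $V$, the first equation confines $O$ to the empty set or to an affine space of codimension $d$. So the fiber has dimension at most $N-|A|-d$. Theorem~\ref{thm:tame} gives $\dim Z\le N-1$, and $Z$ is null.

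Now fix $\theta\notin Z$, a length and a causal mask, and put $g(a)=a+\Attn(a)$. We claim that for some $c>0$,
\begin{equation}\label{eq:coercive}
\|g(a)\|\ge c\|a\|\qquad\text{whenever $\|a\|$ is large.}
\end{equation}
Otherwise there are $a^\nu$ with $\rho_\nu=\|a^\nu\|\to\infty$ and $g(a^\nu)/\rho_\nu\to0$. Pass to a subsequence along which $a^\nu/\rho_\nu\to\hat a$ and all weights $P^h_{ij}(a^\nu)$ converge. Let $i$ be the first position with $\hat a_i\ne0$, and put $u=\hat a_i$ and $\lambda_h=\lim P^h_{ii}(a^\nu)$. Since $\hat a_j=0$ for $j<i$, causality gives
\[
0=\lim g(a^\nu)_i/\rho_\nu=u+\sum_h\lambda_hO_hV_hu.
\]
Moreover,
\[
\frac1{P^h_{ii}(a^\nu)}=1+\sum_{j<i}\frac{D^h_{ij}}{D^h_{ii}}\exp\ip{K_h(a^\nu_j-a^\nu_i)}{Q_ha^\nu_i},
\]
and every exponent equals $-\rho_\nu^2(\ip{K_hu}{Q_hu}+o(1))$. Hence $\lambda_h\in\{0,1\}$ whenever $\ip{K_hu}{Q_hu}\ne0$. So $(u/\|u\|,\lambda)$ solves \eqref{eq:bad}, contradicting $\theta\notin Z$.

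This proves \eqref{eq:coercive}. The weights $P^h_{ij}$ are even functions of $a$, so $g$ is odd, and Lemma~\ref{lem:odd} shows that $g+f$ is surjective.
\end{proof}

\subsection{Multi-Head Linear Attention}
We now drop the residual connection as well. The answer then depends on the shape of the heads.

\begin{theorem}\label{thm:ret}
Let $\sum_hp_h=d$, and let the mask be causal or bidirectional. Then $\Ret$ is almost always surjective if and only if
\begin{equation}\label{eq:criterion}
r_h\ge\min\{p_h,w_h\}\qquad\text{for every }h\in[H].
\end{equation}
\end{theorem}
\begin{proof}
Split each $x\in\R^d$ into blocks $x^h\in\R^{p_h}$ and define
\[
\cR_{K,Q}(z)^h_i=\sum_jD^h_{ij}\ip{K_hz_j}{Q_hz_i}z_j^h.
\]
When $V$ and $O$ are invertible, $\Ret(a)=O\,\cR_{KV^{-1},QV^{-1}}(Va)$, with matrices acting on each token. The change of variables $(K,Q,b)\mapsto(KV^{-1},QV^{-1},O^{-1}b)$ preserves null sets. It therefore suffices to prove the theorem for the family $\cR_{K,Q}$. We use two lemmas, whose proofs come afterwards.

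\begin{lemma}\label{lem:block}
For an arbitrary mask and a nonempty $T\subset[n]$, put $J_h=\bigcup_{i\in T}J_{h,i}$. Suppose that $r_h\ge\min\{p_h,|J_h|\}$ for all $h$. Then, for almost every $(K,Q,(z_j)_{j\notin T},(y_i)_{i\in T})$, there are $(z_i)_{i\in T}$ with $\cR_{K,Q}(z)_i=y_i$ for all $i\in T$.
\end{lemma}

\begin{lemma}\label{lem:neg}
If the mask is causal and \eqref{eq:criterion} fails, there is a nonempty open set of $(K,Q,b)$ for which $\cR_{K,Q}(z)=b$ has no solution.
\end{lemma}

Consider a causal mask. If \eqref{eq:criterion} holds, Lemma~\ref{lem:block} applies to each $T=\{i\}$. By Fubini's theorem, $\cR_{K,Q}$ satisfies the hypothesis of Lemma~\ref{lem:chain}(b) for almost every $(K,Q)$. The converse is Lemma~\ref{lem:neg}.

For the bidirectional mask we have $w_h=n$, and sufficiency is Lemma~\ref{lem:block} with $T=[n]$. Conversely, the $n$ outputs of head $h$ lie in the range of the $p_h\times r_h$ matrix $\sum_jz_j^h(K_hz_j)^\top$. They form a $p_h\times n$ matrix of rank at most $r_h$. If $r_h<\min\{p_h,n\}$, such matrices form a null set.
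\end{proof}

The proof of Lemma~\ref{lem:block} rests on the fact that, for a cubic layer, one good choice of weights certifies almost all of them.

\begin{lemma}\label{lem:witness}
Let $F:\R^k\times\R^N\to\R^N$ be a polynomial map of degree at most three in its second argument, and let $F_3$ be its homogeneous cubic part in that argument. Suppose that some $\pi_0$ satisfies $F_3(\pi_0,x)\ne0$ for all real $x\ne0$. Then, for almost every $(\pi,y)$, the equation $F(\pi,x)=y$ has an odd number of real solutions.
\end{lemma}
\begin{proof}
By compactness, $F_3(\pi,\cdot)$ has no zero on the unit sphere for all $\pi$ in a neighborhood $U$ of $\pi_0$. For such $\pi$, it is odd and has norm at least $c_\pi\|x\|^3$ with $c_\pi>0$, while $F-F_3=O(\|x\|^2)$. Put $\Phi(\pi,x)=(\pi,F(\pi,x))$. By Lemma~\ref{lem:odd} and Sard's theorem, almost every point of $U\times\R^N$ has an odd number of real pre-images under $\Phi$.

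A nonzero complex polynomial vanishes only on a null set of real points. So no such polynomial vanishes on the image of $\Phi$, and Theorem~\ref{thm:fiber} applies to $\Phi$ on $\C^{k+N}$. It follows that almost every real point has exactly $\kappa$ complex pre-images. Conjugation pairs off those that are not real, so the number of real pre-images is congruent to $\kappa$ modulo $2$ almost everywhere. The count on $U\times\R^N$ shows that $\kappa$ is odd.
\end{proof}

Lemma~\ref{lem:witness} cannot always be applied to $\cR$ directly. If $\sum_hr_h<d$, then $Q$ has a nonzero kernel for every choice of weights, and $\cR$ vanishes on sequences from this kernel. We get around this by searching for a pre-image in a smaller space, whose basis we treat as an additional parameter.

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Note that $T\subset J_h$. Put $m_h=\min\{p_h,|J_h|\}$, and call head $h$ \emph{tall} if $p_h>|J_h|$. We define a matrix $E_h\in\R^{p_h\times m_h}$ and vectors $t_j^h\in\R^{m_h}$ for $j\in J_h\setminus T$.
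\begin{itemize}
\item If $h$ is tall, introduce parameters $v_j^h\in\R^{p_h}$ for $j\in T$. The columns of $E_h$ are indexed by $J_h$. Column $j$ is $v_j^h$ if $j\in T$, and $z_j^h$ otherwise. Let $t_j^h$ be the standard basis vector indexed by $j$.
\item Otherwise, let $E_h$ be the identity and $t_j^h=z_j^h$.
\end{itemize}
For $i\in T$ we set $z_i^h=E_ht_i^h$, with unknowns $t=(t_i^h)_{i\in T,h\in[H]}$. Then $z_j^h=E_ht_j^h$ for all $j\in J_h$, and for $i\in T$,
\[
\cR_{K,Q}(z)_i^h=E_hF(\pi,t)_i^h,\qquad F(\pi,t)_i^h=\sum_{j\in J_h}D^h_{ij}\ip{K_hz_j}{Q_hz_i}t_j^h,
\]
where $\pi=(K,Q,(z_j)_{j\notin T},v)$. The map $F$ is polynomial and has as many components as $t$. Its terms with $j\in T$ are cubic in $t$, and the others are linear.

Choose $\pi_0$ so that every $E_h$ has orthonormal columns and $K_hx=Q_hx=(E_h^\top x^h,0)\in\R^{r_h}$. This is possible because the columns of the tall $E_h$ are free parameters and $m_h\le r_h$. Then $K_hz_i=Q_hz_i=(t_i^h,0)$ for $i\in T$, and
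\[
\ip{F_3(\pi_0,t)}{t}=\sum_h\sum_{i,j\in T}D^h_{ij}\ip{t_i^h}{t_j^h}^2\ge\sum_h\sum_{i\in T}D^h_{ii}\|t_i^h\|^4>0\qquad(t\ne0).
\]
By Lemma~\ref{lem:witness}, $F(\pi,t)=\eta$ is solvable for almost every $(\pi,\eta)$. Each solution attains the target $y_i^h=E_h\eta_i^h$.

It remains to check that this gives almost every target. Split $\eta$ into its blocks $\eta'$ for tall heads and its remaining blocks $\eta''$. By Fubini's theorem, for almost every $(K,Q,(z_j)_{j\notin T})$ we can fix an $\eta'$ with two properties. First, $F(\pi,t)=\eta$ is solvable for almost every $(v,\eta'')$. Second, the square matrix $((\eta_i^h)_j)_{i,j\in T}$ is invertible for each tall $h$. By the second property, $(v,\eta'')\mapsto y$ is an affine bijection. Hence almost every $y$ is attained.
\end{proof}

Lemma~\ref{lem:neg} is proved in Appendix~\ref{app:proofs}. The obstruction is easiest to see for one head with the standard causal mask. Write $k_j=Kz_j$ and $q_i=Qz_i$. Applying $K$ to the $i$-th output gives
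\[
Kb_i=\Big(\sum_{j\le i}k_jk_j^\top\Big)q_i.
\]
Once the earlier keys span $\R^{r_1}$, this matrix is positive definite for every choice of $z_i$. Then $Kb_i=0$ forces $q_i=0$, and so $b_i=0$. Nonzero vectors in $\ker K$ are therefore unreachable. The work in the proof is to show that some such target stays unreachable when the target and the weights of all heads are perturbed.

\begin{remark}
In the causal case the failure is not a loss of dimension. The Jacobian of $\cR$ is block triangular. Its $i$-th diagonal block is nonsingular when $z_{<i}=0$, $z_i^h=e_1$ and $K_hx=Q_hx=x_1^he_1$ for all $h$. So the Jacobian determinant is a nonzero polynomial in $(K,Q,z)$, and the image has nonempty interior for almost all weights.
\end{remark}

Lemma~\ref{lem:witness} also gives a sufficient condition for arbitrary masks and wider values.
\begin{theorem}\label{thm:wide}
Suppose that $\sum_h\min\{r_h,p_h\}\ge d$. For every mask, both $\Ret$ and $a\mapsto a+\Ret(a)$ are almost always surjective. This remains true with trainable biases on keys, queries and values.
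\end{theorem}
\begin{proof}
In each case the cubic part is $\Ret$ without biases. Choose integers $0\le m_h\le\min\{r_h,p_h\}$ with sum $d$, and split $x\in\R^d$ into blocks $x^h\in\R^{m_h}$. Let each of $K_h,Q_h,V_h$ send $x$ to $x^h$ padded with zeros, and let $O_h=V_h^\top$. Then $\ip{\Ret(a)}{a}=\sum_{h,i,j}D^h_{ij}\ip{a_i^h}{a_j^h}^2>0$ for $a\ne0$, and Lemma~\ref{lem:witness} applies.
\end{proof}

It matters that the mask is fixed. Appendix~\ref{app:gate} shows that an input-dependent forget gate breaks the conclusion even for one full-width head.

\section{Implications for Modern Networks and Applications}\label{sec:app}
\subsection{Language and Vision Models}
\begin{corollary}\label{cor:deep}
Consider a finite composition of blocks with separate parameters.
\begin{enumerate}
\item[(a)] If each block is a Pre-LayerNorm block or a causal block $a\mapsto a+\Attn(a)$, then for almost all attention weights the network is surjective at every length.
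\item[(b)] Suppose that we also allow causal blocks $a\mapsto a+\Ret(a)$ and the almost always surjective layers of Theorems~\ref{thm:ret} and~\ref{thm:wide}. If all blocks are locally Lipschitz, the network is almost always surjective.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) follows from Theorem~\ref{thm:soft} by composing surjections. For part (b), each block is almost surjective for almost all of its weights, and Lemma~\ref{lem:chain}(a) applies.
\end{proof}

In particular, a GPT-style stack stays surjective when LayerNorm is kept only in front of the MLPs. For linear attention, the common choice $r_h=p_h=d/H$ gives an almost always surjective layer at every length, including the bidirectional layers used on image patches. With keys half as wide as values, the shape used by \citet{Yang}, a layer with a full window is almost always surjective exactly when $n\le d/(2H)$. In the causal case a residual connection restores the property at all lengths.

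\subsection{Robotics}
\citet{JH} also treat Pre-LayerNorm policies that read their own past actions. Their conclusion survives without normalization in the attention blocks.
\begin{corollary}
Let $\mathcal T$ be a network as in Corollary~\ref{cor:deep}(a), with all blocks causal and the weights of each unnormalized attention block outside $Z$. Let $b_i$ be the last output of $\mathcal T$ on $(a_1,b_1,\dots,a_{i-1},b_{i-1},a_i)$. Then every action sequence $b$ arises from some observation sequence $a$.
\end{corollary}
\begin{proof}
By induction on time and composition over blocks, it suffices to show that each block is surjective in its last token when the earlier tokens $z_{<j}$ are frozen. For a Pre-LayerNorm block this is Lemma~\ref{lem:odd}. For $g(z)=z+\Attn(z)$, put $g_t(x)=g(tz_{<j},x)_j$ for $t\in[0,1]$. The first $j-1$ outputs are bounded uniformly in $t$ and $x$. So \eqref{eq:coercive} gives $\|g_t(x)\|\to\infty$ as $\|x\|\to\infty$, uniformly in $t$. For any target $y$, the homotopy $g_t-ty$ therefore has no zero on a large sphere. Since $g_0$ is odd, Theorem~\ref{thm:borsuk} gives a solution of $g_1(x)=y$.
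\end{proof}

\section{Broader Discussion}\label{sec:disc}
\paragraph{On the Meaning for Safety.}
Our theorems assume control of continuous input embeddings and assert only that a pre-image exists. They give no algorithm and do not address discrete prompts. The negative results are not safety guarantees. They exhibit unreachable outputs for an open set of weights, and nothing makes those outputs the harmful ones.

\paragraph{On Remaining Cases.}
For Retention with $\sum_hp_h>d$, we have only the sufficient condition of Theorem~\ref{thm:wide}. We also do not know whether bidirectional softmax attention with only a residual connection is almost always surjective. The proof of \eqref{eq:coercive} uses causality to isolate a single token.

\appendix
\section{Omitted Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
A locally Lipschitz map between Euclidean spaces of equal dimension sends null sets to null sets. For (a), a point missed by $g\circ g'$ is either missed by $g$ or is the image under $g$ of a point missed by $g'$.

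For (b), we show by induction on $i$ that almost every $(b_1,\dots,b_i)$ is attained. Let $B_i$ be the null set of pairs $(a_{<i},y)$ that admit no $x$, and put $\Psi(a_{<i},y)=(g(a_{<i}),y)$. Then $\Psi(B_i)$ is null. For almost every $(b_{<i},b_i)$, the prefix $b_{<i}$ has a pre-image $a_{<i}$ and $(b_{<i},b_i)\notin\Psi(B_i)$. Hence $(a_{<i},b_i)\notin B_i$, and the pre-image extends to position $i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:neg}]
Call head $h$ \emph{overloaded at $i$} if $r_h<\min\{p_h,|J_{h,i}|\}$. Let $\ell$ be the first position at which some head is overloaded. By causality we may assume $n=\ell$.

\medskip\noindent\emph{Step 1: the weights.}
Put $m_h=\min\{r_h,p_h\}$, let $L_h\subset\R^{p_h}$ be the span of the first $m_h$ basis vectors, and let $L=\bigoplus_hL_h$. Define
\[
K_h^0x=(x^h_1,\dots,x^h_{m_h},0,\dots,0)\in\R^{r_h},\qquad
Q_h^0x=\begin{cases}K_h^0x+x^h_{r_h+1}e_1&\text{if }r_h<p_h,\\K_h^0x&\text{otherwise.}\end{cases}
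\]
If $x^h\in L_h$, then $\ip{K_h^0x}{Q_h^0x}=\|x^h\|^2$. The map $\cR^0=\cR_{K^0,Q^0}$ sends $L^j$ into $L^j$ for each $j$.

\medskip\noindent\emph{Step 2: the target.}
Call a tuple in $L^j$ \emph{general} if, for each $h$, its $h$-blocks at any set of at most $m_h$ positions are linearly independent. The tuples that are not general form a null subset of $L^j$. So does their image under the polynomial map $(z_{<j},y)\mapsto(\cR^0(z_{<j}),y)$. We can therefore choose $c\in L^\ell$ such that, for every $j\le\ell$,
\begin{equation}\label{eq:general}
z_{<j}\in L^{j-1}\ \text{ and }\ \cR^0(z_{<j})=c_{<j}\quad\Longrightarrow\quad(z_{<j},c_j)\text{ is general.}
\end{equation}
Obtain $b^0$ from $c$ by replacing $c_\ell^h$ with $e_{r_h+1}$ for each head $h$ that is overloaded at $\ell$.

We claim that the equation has no solution for any $(K,Q,b)$ near $(K^0,Q^0,b^0)$. Suppose instead that $\cR_{K^\nu,Q^\nu}(z^\nu)=b^\nu$ with $(K^\nu,Q^\nu,b^\nu)\to(K^0,Q^0,b^0)$. We show by induction on $j\le\ell$ that, along a subsequence, $z_j^\nu$ converges to some $z_j$, and that $z_j\in L$ if $j<\ell$.

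Assume this for all positions before $j$. Then $\cR^0(z_{<j})=c_{<j}$ by continuity, so $(z_{<j},c_j)$ is general by \eqref{eq:general}. Suppressing $\nu$, write $x=z_j^\nu$ and $\rho=\max\{1,\|x\|\}$, and pass to a subsequence with $x/\rho\to u$. For a given head $h$, put
\[
k=K_h^\nu x,\quad q=Q_h^\nu x,\quad y=(b_j^\nu)^h,\quad\delta=D^h_{jj},\quad S=\sum_{l<j}D^h_{jl}\,(z_l^\nu)^h(K_h^\nu z_l^\nu)^\top.
\]
Both $S$ and $y$ converge, and the equation of head $h$ at position $j$ is
\begin{equation}\label{eq:token}
Sq+\delta\ip kq\,x^h=y.
\end{equation}

\medskip\noindent\emph{Step 3: if $h$ is not overloaded at $j$, then $u^h\in L_h$.}
This is trivial if $r_h\ge p_h$. Otherwise $|J_{h,j}|\le r_h=m_h$. Let $E$ be the matrix whose columns are $y$ and the vectors $(z_l^\nu)^h$ for $l\in J_{h,j}\setminus\{j\}$. These columns converge to $c_j^h$ and the $z_l^h$, which are linearly independent vectors of $L_h$. The vector $Sq$ is a combination of the columns other than $y$. So for large $\nu$, equation \eqref{eq:token} forces $\ip kq\ne0$, and $x^h$ lies in the range of $E$. The limit of $E$ has full column rank, so the orthogonal projections onto these ranges converge to the projection onto a subspace of $L_h$. Hence $u^h\in L_h$.

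\medskip\noindent\emph{Step 4: $x$ stays bounded.}
Otherwise pass to a subsequence with $\rho\to\infty$, so that $\|u\|=1$. We show that every block of $u$ vanishes.

If $h$ is not overloaded at $j$, divide \eqref{eq:token} by $\rho^3$. By Step~3, the limit reads $\delta\|u^h\|^2u^h=0$. So $u^h=0$.

If $h$ is overloaded at $j$, then $j=\ell$, $y\to e_{r_h+1}$, and
\[
S\to S^0=\begin{pmatrix}G\\0\end{pmatrix},\qquad G=\sum_{l<\ell}D^h_{\ell l}(K_h^0z_l)(K_h^0z_l)^\top\in\R^{r_h\times r_h}.
\]
At least $r_h$ coefficients in this sum are positive, and $z_{<\ell}$ is general, so $G$ is positive definite. Thus $[\,y\ \ S\,]$ converges to a matrix of full column rank. For large $\nu$, equation \eqref{eq:token} again forces $\ip kq\ne0$. Put $\tau=1/(\delta\ip kq)$ and $\omega=\tau q$. Then
\begin{equation}\label{eq:resolved}
x^h=\tau y-S\omega,\qquad\delta\ip k\omega=1,\qquad\tau q=\omega.
\end{equation}
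By the first equation and full column rank, $(\tau,\omega)/\rho$ converges to some $(\hat\tau,\hat\omega)$, and $u^h=\hat\tau e_{r_h+1}-S^0\hat\omega$. Dividing the other two equations in \eqref{eq:resolved} by $\rho^2$ gives
\[
\ip{K_h^0u}{\hat\omega}=0,\qquad\hat\tau\,Q_h^0u=0.
\]
Since $K_h^0u=-G\hat\omega$, the first identity gives $\hat\omega=0$. Then $Q_h^0u=\hat\tau e_1$, and the second gives $\hat\tau=0$. So $u^h=0$ in this case too, contradicting $\|u\|=1$.

Along a further subsequence, $x$ therefore converges to some $z_j$, and $z_j=(\lim\rho)\,u$. If $j<\ell$, no head is overloaded at $j$, and Step~3 gives $z_j\in L$. This completes the induction.

\medskip\noindent\emph{Step 5: the contradiction.}
Take a head that is overloaded at $\ell$, and let $k=K_h^0z_\ell$ and $q=Q_h^0z_\ell$. With $S^0$ and $G$ as in Step~4, the limit of \eqref{eq:token} is
\[
S^0q+\delta\ip kq\,z_\ell^h=e_{r_h+1}.
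\]
Its first $r_h$ coordinates read $(G+\delta kk^\top)q=0$. This matrix is positive definite, so $q=0$. The left side then vanishes, which is impossible.
\end{proof}

\section{Additional Results}\label{app:gate}
\subsection{A Negative Result for Forget Gates}
Let $\sigma(s)=1/(1+e^{-s})$. For trainable $K,Q,V\in\R^{d\times d}$ and $\gamma\in\R^d$, \emph{gated Retention} is defined by
\[
b_i=S_iQa_i,\qquad S_i=\sigma(\ip\gamma{a_i})S_{i-1}+Va_ia_i^\top K^\top,\qquad S_0=0.
\]

\begin{theorem}
For $d\ge2$ and $n\ge2$, gated Retention is not almost always surjective.
\end{theorem}
\begin{proof}
We may take $n=2$. Consider the following reference point. The matrices $K$ and $V$ are the identity, $Q$ has upper left block $\left(\begin{smallmatrix}1&-3\\0&2\end{smallmatrix}\right)$, $\gamma=3e_2-2e_1$, $b_1=e_1$ and $b_2=e_2/2$. We show that no pre-image exists near this point.

Put $z_i=Va_i$ and $M=(KV^{-1})^\top QV^{-1}$. Near the reference point, the first output forces $z_1=(b_1^\top Mb_1)^{-1/3}b_1$, which is linearly independent of $b_2$. The second output is a multiple of $z_1$ plus a multiple of $z_2$. So $z_2=x_1z_1+2x_2b_2$ for some $x\in\R^2$, and comparing coefficients gives
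\begin{equation}\label{eq:gate}
2q(x)x_2=1,\qquad\sigma(s(x))m(x)+q(x)x_1=0.
\end{equation}
Here $q=z_2^\top Mz_2$, $m=z_1^\top Mz_2$ and $s=\ip\gamma{a_2}$ are forms in $x$ whose coefficients depend continuously on the weights and the target. At the reference point,
\[
q=(x_1-x_2)(x_1-2x_2),\qquad m=x_1-3x_2,\qquad s=3x_2-2x_1.
\]

First consider the reference point itself. With $t=x_1/x_2$, the system becomes
\[
2x_2^3(t-1)(t-2)=1,\qquad2\sigma\big((3-2t)x_2\big)\,x_2(3-t)=t.
\]
Comparing signs gives $x_2>0$ and $t\in(0,1)\cup(2,3)$. If $t\in(0,1)$, then $x_2>1/2$ and the gate exceeds $1/2$, so the left side of the second equation exceeds $1$. If $t\in(2,3)$, that side is less than $2x_2e^{-x_2}<1$. Both cases are impossible.

Now suppose that \eqref{eq:gate} has solutions along a sequence of weights and targets tending to the reference point. No subsequence of these solutions converges, so $\|x\|\to\infty$. Dividing \eqref{eq:gate} by $\|x\|^3$ shows that every limit of $x/\|x\|$ is a zero of the reference form $q$. Along a subsequence, $t\to t_0\in\{1,2\}$ and $|x_2|\to\infty$. Since $-2\sigma(s)m=t$ and $-m/x_2\to3-t_0$, the product $\sigma(s)x_2$ has a finite positive limit. In particular $x_2\to+\infty$. But $s/x_2\to3-2t_0$, so this product tends to $\infty$ if $t_0=1$ and to $0$ if $t_0=2$. This contradiction shows that an open set of weights and targets admits no pre-image.
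\end{proof}

\end{document}
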